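# Estimating Gaussians under Unknown Truncation: Distance to the Boundary Determines the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated sample shows a distribution only inside a set $S$. When $S$ is unknown and has no low-degree or low-dimensional description, existing algorithms need time $d^{\mathrm{poly}(1/\varepsilon)}$ to recover a $d$-dimensional Gaussian to error $\varepsilon$. We remove this barrier under one geometric condition: a fixed majority of the observations lie at distance more than $\rho$ from the boundary. The set is otherwise arbitrary. For sets of constant mass and $\rho\ge\varepsilon^{1/4}$, we estimate the mean and covariance in time polynomial in $1/\varepsilon$ and $\binom{d+D}{d}$, where $D=\lceil\rho^{-2}\log^2(1/\varepsilon)\rceil$. This is optimal up to a polynomial in every dimension, among all estimators when $d=O(D)$ and among statistical query algorithms otherwise. The estimator reads the parameters from the score of a filtered Hermite series.

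## 1. Introduction

Data sets are often released after a filter has been applied to them. A registry lists the patients who passed a screening, and a training corpus keeps the items that a classifier accepted. The analyst sees the survivors but not the rule, and the rule may be as complicated as a large neural network.

The basic model of this situation is a Gaussian conditioned on a set $S\subset\mathbb R^d$. Daskalakis et al. (2018) recover the Gaussian in polynomial time given a membership oracle for $S$. They also show that recovery is impossible if nothing is known about $S$. Kontonis et al. (2019) allow an unknown set of Gaussian surface area $\Gamma$, and take time $d^{\mathrm{poly}(\Gamma/\varepsilon)}$ for diagonal covariances. Lee et al. (2024) extend this to general covariances. Diakonikolas et al. (2024) prove that statistical query (SQ) algorithms need complexity $d^{\mathrm{poly}(1/\varepsilon)}$ even when the surface area is small.

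These works leave open which unknown sets avoid that cost. The answers so far rely on a special description of the set. Polynomial time is known for halfspaces and axis-aligned boxes (Lee et al., 2024; see also H. Liu et al., 2026), and for Boolean functions of constantly many constant-degree polynomial inequalities (arXiv:2612.08812). For the related task of learning an intersection of $k$ halfspaces from positive examples and a Gaussian reference, Diakonikolas et al. (2026) obtain the dimension exponent $\Theta(\log(k/\varepsilon))$. To our knowledge, no exponent polylogarithmic in $1/\varepsilon$ was known without such algebraic or low-dimensional structure.

In this paper, we give an answer that needs no description of the set. It suffices that most observations lie at distance more than $\rho$ from the boundary. The surface area may be infinite, and the set is never learned. We show that the exponent is then of order $\rho^{-2}\log^2(1/\varepsilon)$, and we prove matching lower bounds.

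## 2. Problem Formulation

Let $P=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Let $S$ be measurable with $\alpha=P(S)>0$, and let $Q=P(\cdot\mid S)$. The *depth* of a point is its Mahalanobis distance to the unobserved region,
$$g(x)=\inf_{y\notin S}|\Sigma^{-1/2}(x-y)|.$$
Fix a constant $\beta\in(1/2,1)$.

**Assumption 1.** $Q(g>\rho)\ge\beta$ for a known $\rho\in(0,1]$.

We may also know a lower bound $\alpha\ge\alpha_0$, and $\alpha_0=0$ is allowed. Put $\kappa=2\min(1/\alpha_0,1/\rho)$.

**The goal** is to compute, from i.i.d. samples of $Q$, estimates with
$$\mathrm{err}:=|\Sigma^{-1/2}(\hat\mu-\mu)|+|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I|\le\varepsilon .$$
This implies total variation error $O(\varepsilon)$.

**The difficulty** is that $g$ cannot be evaluated. We do not know which observations are deep, and the shallow ones can bias the sample moments by a constant.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The standard Gaussian is $\gamma$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. Constants $C,c>0$ depend only on $\beta$. The number of monomials of degree at most $D$ is $N(D)=\binom{d+D}{d}$, and $N(jD)\le N(D)^j$ for integers $j\ge1$. We use hypercontractivity: under any Gaussian, a polynomial $p$ of degree $k$ satisfies
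$$\|p\|_{L^s}\le(s-1)^{k/2}\|p\|_{L^2},\qquad s\ge2.\tag{1}$$
Running times count real arithmetic operations. We treat one-dimensional integrals and semidefinite programs as solved exactly, since accuracy inverse polynomial in the sample size suffices throughout.

## 3. Scores and Hermite Series

We first bring $P$ within a dimension-free distance of $\gamma$. For $\lambda\ge2$, call $P$ *$\lambda$-normalized* if $\lambda^{-1}I\preceq\Sigma\preceq\lambda I$, $|\mu|\le\lambda$ and $|\Sigma-I|\le\lambda$. The next lemma adapts the initialization of Daskalakis et al. (2018). Appendix A contains its proof.

**Lemma 1.** *Under Assumption 1, $\alpha\ge\exp(-C\kappa^2)$. Whitening by the empirical mean and covariance of $(d\kappa)^C$ samples makes $P$ $\kappa^C$-normalized with probability at least $0.99$.*

In these coordinates, write
$$h=\log\frac{dP}{d\gamma},\qquad u=\frac{dQ}{d\gamma}=\frac{e^h\,1_S}{\alpha}.$$
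Then $\nabla h(x)=Ax+b$, with $A=I-\Sigma^{-1}$ and $b=\Sigma^{-1}\mu$. In the interior of $S$, the score $\nabla\log u$ equals $Ax+b$ and involves neither $S$ nor $\alpha$. For a known set, this is exploited by score matching (Hyvärinen, 2005), integrating by parts against weights that vanish on the boundary (S. Liu et al., 2022). We use test functions that vanish near the boundary only in the analysis.

Like Kontonis et al. (2019), we estimate $u$ through its coefficients in the orthonormal Hermite basis $(H_\nu)$. The operator $\mathcal L=-\Delta+x\cdot\nabla$ multiplies the degree-$i$ component $f_i$ of a function $f$ by $i$, and
$$\|\nabla^jf\|^2\le\sum_i i^j\|f_i\|^2,\qquad j=0,1,2.\tag{2}$$

Two obstacles remain.

1. The function $u$ jumps at the boundary, so its Hermite series converges slowly. This is the source of the exponent $\mathrm{poly}(1/\varepsilon)$.
2. If $\Sigma$ has an eigenvalue above 2, then $u$ need not belong to $L^2(\gamma)$.

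Section 4 deals with the first obstacle and Section 5 with the second.

## 4. A Local Filter for Hermite Series

In one dimension, a smoothly damped Fourier series converges very fast away from the jumps (Gottlieb and Tadmor, 1985; Vandeven, 1991). We need a version with no dependence on the dimension. We obtain it from the finite speed of waves, following Cheeger, Gromov and Taylor (1982). The first lemma is classical, and we include its short proof.

**Lemma 2.** *If $f\in C_c^\infty(\mathbb R^d)$ and $0\le s\le1$, then $\cos(s\sqrt{\mathcal L})f$ vanishes almost everywhere at distance more than $s$ from $\operatorname{supp}f$.*

*Proof.* The function $w(s)=\cos(s\sqrt{\mathcal L})f$ solves $w''=-\mathcal Lw$ with $w'(0)=0$. It is smooth in $s$ with values in the domain of $\mathcal L$. Let $\xi=\min(\operatorname{dist}(\cdot,\operatorname{supp}f),2)$, and for $a>0$ put
$$E(s)=\int e^{2a\xi}\big(w'^2+|\nabla w|^2\big)\,d\gamma .$$
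Gaussian integration by parts and $|\nabla\xi|\le1$ give
$$E'=-4a\int e^{2a\xi}\,w'\,\nabla\xi\cdot\nabla w\,d\gamma\le2aE.$$
Hence $E(s)\le e^{2as}\|\nabla f\|^2$. Letting $a\to\infty$ shows that $w'(s)=0$ on $\{\xi>s\}$. Now integrate in time. ∎

**Lemma 3.** *Let $r\in(0,1]$ and let $m\ge4$ be even. Put $W=em/r$, $M=\lceil16W^2\rceil$ and $\delta=4e^{1-m}$. There is an explicit $\varphi:\mathbb R\to[0,1]$ such that:*

1. *$1-\varphi(\sqrt i)\le\delta$ for $0\le i\le W^2$;*
2. *$i\,\varphi(\sqrt i)\le M\delta$ for $i>M$;*
3. *for $f\in C_c^\infty$, the function $\varphi(\sqrt{\mathcal L})f$ vanishes almost everywhere at distance more than $r$ from $\operatorname{supp}f$.*

*Proof.* Let
$$\psi(\omega)=\Big(\frac{\sin(r\omega/m)}{r\omega/m}\Big)^m,\qquad \varphi=\frac{1_{[-2W,2W]}*\psi}{\int\psi}.$$
We have $\psi\ge0$, and $\psi\ge1/2$ on $[-1/r,1/r]$, so $\int\psi\ge1/r$. Also $\psi(\omega)\le(m/(r|\omega|))^m$. Therefore
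$$\frac{\int_{|\omega|>s}\psi}{\int\psi}\le4\Big(\frac m{rs}\Big)^{m-1}=\delta\,(W/s)^{m-1}.$$
Taking $s=W$ proves item 1. For $\omega\ge4W$, taking $s=\omega/2$ gives $\varphi(\omega)\le4\delta W^2/\omega^2$, which proves item 2.

Finally, $\psi$ is the characteristic function of a sum of $m$ independent uniform variables on $[-r/m,r/m]$. Thus $\varphi(\omega)=\int_{-r}^r k(s)\cos(s\omega)\,ds$ for a bounded function $k$. Item 3 follows from Lemma 2. ∎

So the filter has range $r$, and up to an error exponentially small in $m$ it uses only degrees $O(m^2/r^2)$.

## 5. The Estimator and Its Finite Sample Guarantee

### 5.1 One Round of Estimation

Suppose that $P$ is $\lambda$-normalized and that we know a number $\ell\ge\log(C/(\alpha\rho\varepsilon))$. With $C$ large enough, set
$$R=\lambda^C,\qquad t=R\ell,\qquad r=\rho/\sqrt\lambda,\qquad m=2\lceil50R^2t\rceil .$$
Take $\varphi,M,\delta$ from Lemma 3. Let $H(x)$ be the vector of Hermite polynomials of degree at most $M$.

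To *vote at radius $s$* on a list is to select any member within $2s$ of more than half of the list. If more than half of the list is within $s$ of a target, then such a member exists, and it is within $3s$ of the target.

1. Draw $x_1,\dots,x_n$ from $Q$. Find $w\in[0,1]^n$ maximizing $\sum_iw_i$ subject to
$$\frac1n\sum_iw_iH(x_i)H(x_i)^\top\preceq2e^{23Rt}I.$$
2. Form the polynomial
$$U=\sum_{\deg H_\nu\le M}\varphi\big(\sqrt{\deg H_\nu}\big)\Big(\frac1n\sum_iw_iH_\nu(x_i)\Big)H_\nu .$$
3. Evaluate $\nabla^2\log U$ at $C$ fresh samples. Vote at radius $e^{-t}$ to obtain $\hat A$.
4. Evaluate $\nabla\log U(x)-\hat Ax$ at $C$ fresh samples. Vote at radius $e^{-t/2}$ to obtain $\hat b$.
5. Return $\hat\Sigma=(I-\hat A)^{-1}$ and $\hat\mu=\hat\Sigma\hat b$.

A sample with $U(x)\le0$ contributes an arbitrary value. Step 1 is the second-moment reweighting of robust statistics (Diakonikolas et al., 2016; Steinhardt et al., 2018). Here it controls the region where $u$ is very large.

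The polynomial $U$ need not approximate $u$ globally. It does recover the score at most deep points. Put $\tau=(\beta-1/2)/4$.

**Proposition 1.** *Let Assumption 1 hold and let $n\ge N(M)^2e^{CR^2t}$. With probability at least $0.99$, the polynomial $U$ has the following property. With probability at least $\beta-2\tau$, a fresh $x\sim Q$ satisfies $U(x)>0$ and*
$$|\nabla\log U(x)-Ax-b|\le e^{-t},\qquad|\nabla^2\log U(x)-A|\le e^{-t}.$$

We prove this in Appendix B.

### 5.2 Error Bound

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Put*
$$L=\kappa^C\log(2/\rho)+\log(1/\varepsilon),\qquad D=\lceil L^2/\rho^2\rceil .$$
*There is an algorithm that uses $(N(D)\,e^L)^C$ samples and time and achieves $\mathrm{err}\le\varepsilon$ with probability at least $0.9$.*

If $\alpha_0$ is a positive constant and $\rho\ge\varepsilon^{1/4}$, then $L=O(\log(2/\varepsilon))$. For $d\ge2$ the cost is then at most
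$$d^{\,O(\rho^{-2}\log^2(2/\varepsilon))}.$$
With no information about the mass, the exponent grows by an additive $\mathrm{poly}(1/\rho)$.

*Proof.* Consider one round, on the event of Proposition 1. Since $\beta-2\tau>1/2$, Hoeffding's inequality gives $|\hat A-A|\le3e^{-t}$ with probability at least $0.99$. For a fresh $x$, we then have
$$\mathbb E_Q|(\hat A-A)x|^2\le9\alpha^{-1}(\lambda+\lambda^2)e^{-2t}.$$
By Markov's inequality, $|(\hat A-A)x|\le e^{-t/2}/2$ except with probability $\tau$. So each value in Step 4 is within $e^{-t/2}$ of $b$ with probability at least $\beta-3\tau>1/2$. Hence $|\hat b-b|\le3e^{-t/2}$ with probability at least $0.99$. The identities
$$\hat\Sigma^{-1}-\Sigma^{-1}=A-\hat A,\qquad\hat\mu-\mu=\hat\Sigma\big(\hat b-b+(\hat A-A)\mu\big)$$
now give $\mathrm{err}\le C\lambda^3e^{-t/2}\le\varepsilon$. A round thus succeeds with probability at least $0.97$.

The full algorithm whitens as in Lemma 1, and runs one round with $\lambda=\kappa^C$ and accuracy $1/10$. Whitening by the result makes $P$ 2-normalized. It then runs a second round with $\lambda=2$ and accuracy $\varepsilon$.

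Both rounds choose $\ell$ using $\alpha\ge e^{-C\kappa^2}$. In both, $R^2t\le CL$ and $M\le CD$. Each round takes time polynomial in $n$, and $N(CD)\le N(D)^C$. The total failure probability is at most $0.07$. ∎

## 6. Optimality of the Estimator

The squared logarithm and the factor $\rho^{-2}$ are both necessary. Recall that an SQ algorithm accesses $Q$ only through expectations of functions $f:\mathbb R^d\to[-1,1]$, which are answered up to an additive tolerance.

**Theorem 2.** *There are constants $\varepsilon_0,c,C_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\varepsilon^{1/4}\le\rho\le1$. Put $D=\lceil\rho^{-2}\log^2(1/\varepsilon)\rceil$ and $N=N(D)$. Suppose that an algorithm achieves $|\hat\mu-\mu|\le\varepsilon$ with probability at least $2/3$ on every instance that has $\Sigma=I$ and $\alpha\ge1/2$ and satisfies Assumption 1.*

1. *If $d\le C_0D$, it uses at least $(N/\varepsilon)^c$ samples, whatever its running time.*
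2. *If $d\ge C_0D$ and it is an SQ algorithm, it makes at least $(N/\varepsilon)^c$ queries or uses a tolerance below $(N/\varepsilon)^{-c}$.*

Theorem 1 solves these instances at cost $(N/\varepsilon)^C$. Part 1 also shows that Assumption 1 does not permit $\mathrm{poly}(d/\varepsilon)$ samples, even with $\rho=1$.

For part 1, we delete a sparse random collection of balls (Appendix C). For part 2, we delete mass near a lattice in a hidden subspace of dimension $k\asymp\log(1/\varepsilon)$ (Appendix D). The dual of a dense self-dual lattice, suitably scaled, has no nonzero vector shorter than about $k/\rho$. This hides the deletion from moments up to degree about $k^2/\rho^2$.

The requirement of a majority cannot be relaxed either. The argument is that of Daskalakis et al. (2018).

**Proposition 2.** *For every $\beta'<1/2$ there is $\rho>0$ such that no finite sample size guarantees $|\hat\mu-\mu|<1$ with probability $2/3$ under the condition $Q(g>\rho)\ge\beta'$. This holds even for $d=1$ and $\Sigma=1$.*

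*Proof.* Let $p_\pm$ be the density of $\mathcal N(\pm1,1)$, and let $\Phi$ be the standard normal distribution function. For mean $+1$, keep $(-\infty,0)$, and keep each cell $[i/j,(i+1)/j)$ with $i\ge0$ independently with probability $e^{-2i/j}$. For mean $-1$, use the mirror image.

The mass is always at least $\Phi(-1)$, and it tends in probability to $2\Phi(-1)$ as $j\to\infty$. So for either sign, the joint density of $n$ samples tends almost everywhere to
$$\prod_{i=1}^n\frac{\min(p_+,p_-)(x_i)}{2\Phi(-1)}.$$
By Scheffé's lemma, the two signs become indistinguishable. Meanwhile $Q(g>\rho)\ge\Phi(-1-\rho)/\alpha$. For small $\rho$, this exceeds $\beta'$ with probability tending to one. ∎

## 7. Examples of Truncation Sets

In this section, $\alpha_0$ is a positive constant.

**Example 1 (Lipschitz filters).** Let $S=\{f>0\}$, where $f$ is 1-Lipschitz in the Mahalanobis metric. Then $g\ge f$. If $f$ exceeds a positive constant on a $\beta$ fraction of the accepted data, Theorem 1 takes time $d^{O(\log^2(2/\varepsilon))}$. The function $f$ may be a neural network or a kernel machine of any size.

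**Example 2 (Combinations of polytopes).** Let $S$ be any Boolean function of $s$ polytopes, each with at most $k\ge2$ facets. By Nazarov's inequality (see Chernozhukov et al., 2017), the $\rho$-neighborhood of the boundary of one polytope has Gaussian mass at most $2\rho(\sqrt{2\log k}+2)$. So Assumption 1 holds with $\rho\asymp1/(s\sqrt{\log k})$.

For constant $s$ and $k,1/\varepsilon\le\mathrm{poly}(d)$, the running time is $\exp(O(\log^4d))$. In this regime, the exponents obtained from surface area or from the degree of the boundary are polynomial in $d$.

## 8. Conclusions and Open Questions

We gave an estimator for a Gaussian truncated to an arbitrary unknown set, assuming only that most observations are away from the boundary. For constant mass and $\rho\ge\varepsilon^{1/4}$, its cost matches our lower bounds up to a polynomial. Three questions remain.

- For $d\gg D$, the matching lower bound is for SQ algorithms only. Can inefficient estimators use far fewer samples?
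- Our additive term $\mathrm{poly}(1/\rho)$ for sets of very small mass has no matching lower bound. What is its correct order?
- Lemma 2 holds for many diffusion operators. Which non-Gaussian families can be estimated in the same way?

## Appendix A. Proof of Lemma 1

The claims are affine invariant, so take $P=\gamma$.

**Mass.** Write $\gamma(g>\rho)=\Phi(-z)$, which is at least $\alpha/2$. The $\rho$-neighborhood of $\{g>\rho\}$ lies in $S$. Gaussian isoperimetry gives
$$2\Phi(-z)\ge\alpha\ge\Phi(-z+\rho)\ge e^{\rho z-\rho^2/2}\Phi(-z).$$
Thus $z\le2/\rho$ and $\alpha\ge e^{-C/\rho^2}$. Together with $\alpha\ge\alpha_0$, this gives $\alpha\ge e^{-C\kappa^2}$.

**Upper bounds on moments.** Put $s=2+\log(1/\alpha)\le C\kappa^2$. By (1), every polynomial $p$ of degree at most 2 satisfies
$$\|p\|_{L^2(Q)}\le\alpha^{-1/s}\|p\|_{L^s(\gamma)}\le es\|p\|.$$
Apply this to linear forms, to $\gamma$-centered quadratic forms, and to $|x|^2$. We obtain
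$$|\mathbb E_Qx|\le Cs,\qquad|\operatorname{Cov}Q-I|\le Cs^2,\qquad\mathbb E_Q|x|^4\le(Csd)^2 .$$

**Lower bound on the variance.** Fix a unit vector $v$. The density of $v\cdot x$ under $Q$ is at most $1/\alpha$, so its variance is at least $c\alpha^2$.

Now let $J$ be a closed interval of length $\rho/12$, and let $y$ be its point nearest to 0. Consider a line parallel to $v$ that contains a point with $g>\rho$ and $v\cdot x\in J$. On this line, $S$ contains the segment $v\cdot x\in[y-\rho/2,y+\rho/2]$. On the half of that segment pointing toward 0, the Gaussian density is at least $e^{-1/8}$ times its maximum over $J$.

Integrating over lines gives $Q(g>\rho,\ v\cdot x\in J)\le e^{1/8}/6\le1/4$. So $Q(v\cdot x\notin J)\ge1/4$ for every such $J$, and the variance is at least $c\rho^2$. Combining the two bounds, $\operatorname{Cov}Q\succeq c\kappa^{-2}I$.

By Chebyshev's inequality, the empirical mean and covariance of $(d\kappa)^C$ samples obey the same bounds up to constants, with probability at least $0.99$. Whitening by them makes $P$ $\kappa^C$-normalized. ∎

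## Appendix B. Proof of Proposition 1

### B.1 Preliminary Bounds

We have $|A|,|b|\le\lambda^2$. If $\sigma_i$ are the eigenvalues of $\Sigma$, then
$$|\mathbb E_Ph|+|\mathbb E_\gamma h|=\mathrm{KL}(P\|\gamma)+\mathrm{KL}(\gamma\|P)=\frac12\sum_i\frac{(\sigma_i-1)^2}{\sigma_i}+\frac12\mu^\top(I+\Sigma^{-1})\mu\le2\lambda^3.$$
Also $\operatorname{Var}_\gamma h=|A|^2/2+|b|^2$ and $\operatorname{Var}_Ph=|\Sigma-I|^2/2+\mu^\top\Sigma\mu$. The quadratic $|\nabla h|^2$ likewise has $L^2(P)$ norm polynomial in $\lambda$. By (1) and the choice of $R$, we get $|A|\le R$ and
$$\|h\|_{L^s(\gamma)}\le sR\quad(s\ge2),\qquad P(|h|\ge s),\ P(|\nabla h|\ge s)\le2e^{-s/R}\quad(s\ge0).\tag{3}$$
Since $Q\le P/\alpha$ and $2/\alpha\le e^\ell$, it follows that
$$Q(u>e^{Rs})\le e^{t-s}.\tag{4}$$
The parameters satisfy $\delta\le e^{-99R^2t}$ and $M\le CR^7\ell^2/\rho^2\le e^t$. Both $R$ and $t\ge R$ exceed any constant that we need.

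Define the open sets
$$O=\{g>\rho,\ |h|<t,\ |\nabla h|<t\},\qquad O^+=O+\{z:|z|\le r\}.$$
By (3), $Q(O)\ge\beta-4e^{-\ell}/\alpha\ge\beta-\tau$. Since $\sqrt\lambda\,r=\rho$, we have $O^+\subset S$. On $O^+$ we have $|h|\le3t$, and hence $u=e^h/\alpha\le K_1:=e^{4t}$.

### B.2 The Sample

Put
$$K_2=e^{23Rt},\qquad K_3=e^{42R^2t},\qquad\eta=e^{-41Rt},\qquad B=K_3N(M)/\eta,$$
and let $G=\{u\le K_3,\ |H|^2\le B\}$. By (4), Markov's inequality and $\mathbb E_\gamma|H|^2=N(M)$,
$$Q(G^c)\le2\eta,\qquad Q(u>K_2)\le e^{-22t}.$$

Let $\hat{\mathbb E}$ denote the empirical average. For each fixed $Z\subset G$, the matrix $(\hat{\mathbb E}-\mathbb E_Q)[1_ZHH^\top]$ has expected squared Frobenius norm at most $B^2/n$. Our sample size is at least $400B^2/\eta^2$. So with probability at least $0.99$,
$$\big|(\hat{\mathbb E}-\mathbb E_Q)[1_Z\,pq]\big|\le\eta\|p\|\|q\|\tag{5}$$
for all polynomials $p,q$ of degree at most $M$ and for the four sets
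$$Z=G,\quad G\cap O^+,\quad G\setminus O^+,\quad G\cap\{u\le K_2\}.$$

Assume (5) from now on. Then the indicator of $G\cap\{u\le K_2\}$ is feasible in Step 1. Consequently
$$\hat{\mathbb E}[1-w]\le e^{-21t},\qquad\hat{\mathbb E}[1_{G^c}]\le3\eta,\qquad\hat{\mathbb E}[wp^2]\le2K_2\|p\|^2.\tag{6}$$

### B.3 Accuracy on the Deep Points

We claim that
$$\|1_O\,\nabla^j(U-e^h/\alpha)\|\le e^{-6t},\qquad j=0,1,2.\tag{7}$$
By duality, it suffices to test against a smooth field $v$ of $j$-tensors, compactly supported in $O$, with $\|v\|=1$. Let $\nabla^*$ be the adjoint of $\nabla$ in $L^2(\gamma)$, which is a differential operator. Put
$$F=\varphi(\sqrt{\mathcal L})(\nabla^*)^jv,$$
and let $p$ be the projection of $F$ onto degrees at most $M$. Lemma 3 and the adjoint form of (2) give
$$F=0\text{ outside }O^+,\qquad\|p\|\le\|F\|\le M,\qquad\|F-p\|\le M\delta.$$
By the definition of $U$, we have $\langle\nabla^jU,v\rangle=\hat{\mathbb E}[wp]$.

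**From the sample to $Q$.** Cauchy–Schwarz, (5) and (6) give the following bounds. The second uses $p=p-F$ outside $O^+$, and the last uses $F=F1_{O^+}$.
$$\begin{aligned}
|\hat{\mathbb E}[wp\,1_{G^c}]|&\le M(6\eta K_2)^{1/2},\\
|\hat{\mathbb E}[wp\,1_{G\setminus O^+}]|&\le M(K_3\delta^2+\eta)^{1/2},\\
|\hat{\mathbb E}[(1-w)p\,1_{G\cap O^+}]|&\le M\big(e^{-21t}(K_1+\eta)\big)^{1/2},\\
|(\hat{\mathbb E}-\mathbb E_Q)[p\,1_{G\cap O^+}]|&\le M\eta,\\
|\mathbb E_Q[p\,1_{G\cap O^+}]-\mathbb E_QF|&\le MK_1^{1/2}\big((2\eta)^{1/2}+\delta\big).
\end{aligned}$$
Each right side is at most $e^{-7t}$. Hence
$$|\langle\nabla^jU,v\rangle-\mathbb E_QF|\le5e^{-7t}.$$

**From $Q$ to the untruncated density.** Since $O^+\subset S$, we have $\mathbb E_QF=\alpha^{-1}\int_{O^+}e^hF\,d\gamma$. The function $e^h$ may not be square integrable, so we replace it by
$$T=\sum_{i\le J}h^i/i!,\qquad J=\lceil70t\rceil .$$
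For $|y|\le3t$, the Taylor polynomials of $e^y$ of degrees $J-2$, $J-1$ and $J$ have error at most $e^{-60t}$. Thus
$$|T-e^h|\le e^{-60t}\ \text{ on }O^+,\qquad|\nabla^j(T-e^h)|\le2t^2e^{-60t}\ \text{ on }O.$$
By (3), $\|T\|\le\sum_{i\le J}(2eR)^i\le e^{R^2t}$. Moreover $\deg T\le2J\le W^2$, so Lemma 3 gives
$$|\langle T,F\rangle-\langle\nabla^jT,v\rangle|=\big|\big\langle\nabla^j\big(\varphi(\sqrt{\mathcal L})T-T\big),v\big\rangle\big|\le M\delta\|T\|.$$
Together, these bounds yield
$$\big|\mathbb E_QF-\langle\nabla^je^h/\alpha,v\rangle\big|\le\alpha^{-1}\big(Me^{-60t}+M\delta e^{R^2t}+2t^2e^{-60t}\big)\le e^{-7t}.$$
Since $6e^{-7t}\le e^{-6t}$, this proves (7).

### B.4 Taking Logarithms

On $O$ we have $u=e^h/\alpha$ and $e^{-t}\le u\le e^{4t}$. By (7) and Markov's inequality,
$$|\nabla^j(U-u)|\le e^{-3t},\qquad j=0,1,2,$$
on all of $O$ except a set of $Q$-mass at most $3e^{-2t}\le\tau$. At the remaining points $U\ge e^{-t}/2$. For $j=1,2$ we also have $|\nabla^ju|/u\le2t^2$, so
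$$\Big|\frac{\nabla^jU}U-\frac{\nabla^ju}u\Big|\le\frac{|\nabla^j(U-u)|+|U-u|\,|\nabla^ju|/u}{U}\le6t^2e^{-2t}.$$
Finally, use $\nabla^2\log U=\nabla^2U/U-(\nabla U/U)^{\otimes2}$ and $|\nabla u/u|\le t$. Both errors in the proposition are at most $6t^2(2t+2)e^{-2t}\le e^{-t}$. ∎

## Appendix C. Proof of Theorem 2, Part 1

Here and in Appendix D, $L=\log(1/\varepsilon)$ and $\varepsilon$ is small. Note that $D\le2L^2/\rho^2\le2L^2\varepsilon^{-1/2}$. We work in dimension $k=\min(d,\lfloor10^{-6}D\rfloor)$ and leave the other coordinates untruncated.

**Construction.** Let $P_\pm=\mathcal N(\pm2\varepsilon e_1,I)$, with densities $p_\pm$, and let $p_0$ be the density of $\gamma$. Put $r=4\rho k/L$, and let $V_r$ be the volume of a ball of radius $r$. Draw a Poisson process with intensity
$$z\longmapsto V_r^{-1}\,\operatorname{clip}_{[0,2\sqrt\varepsilon]}\big(\sqrt\varepsilon\pm2\varepsilon z_1\big).$$
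Let $S$ be the complement of the balls of radius $r$ around its points. Almost surely $\alpha=P_\pm(S)>0$.

For each $x$,
$$\Pr[g(x)\le\rho]\le2\sqrt\varepsilon\,(1+\rho/r)^k\le2\varepsilon^{1/4}.$$
So with probability at least $0.99$ we have $P_\pm(g>\rho)\ge\beta$. In that case $\alpha\ge1/2$ and Assumption 1 holds.

**Two small quantities.** Let $\mathcal X=\{x:|x_1|\le\varepsilon^{-1/2}/4\}$. Its complement has mass at most $\zeta=e^{-1/(40\varepsilon)}$ under each of $P_+$, $P_-$ and $\gamma$. Under the same measures, every ball of radius $2r$ has mass at most
$$(4er^2/k)^{k/2}\le(128ek/D)^{k/2}\le\vartheta:=(k/D)^{k/4}.$$

**The law of the samples.** Since $r\le\sqrt D\le\varepsilon^{-1/2}/4$, no clipping occurs within distance $r$ of $\mathcal X$. For $x\in\mathcal X$ we therefore have $\Pr[x\in S]=e^{-\sqrt\varepsilon\mp2\varepsilon x_1}$, and
$$p_\pm(x)\Pr[x\in S]=a\,p_0(x),\qquad a=e^{-\sqrt\varepsilon-2\varepsilon^2}.$$
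In particular $\mathbb E\alpha\le a+\zeta$.

Call a tuple $(x^1,\dots,x^n)$ *good* if its points lie in $\mathcal X$ and are pairwise more than $2r$ apart. For a good tuple, the events $x^i\in S$ are independent. Conditioning on all of them does not change $\Pr[y\in S]$ when $y$ is more than $2r$ from every $x^i$. So the conditional mean of $\alpha$ is at most $a+\zeta+n\vartheta$.

Apply Jensen's inequality to $\alpha^{-n}$. At a good tuple, the joint density of $n$ samples, averaged over $S$, is at least
$$\Big(\frac a{a+\zeta+n\vartheta}\Big)^n\prod_ip_0(x^i)\ge\big(1-2n\zeta-2n^2\vartheta\big)\prod_ip_0(x^i).$$
The other tuples have $\gamma^{\otimes n}$-mass at most $n\zeta+n^2\vartheta$. For either sign, the law of the samples is thus within $3(n\zeta+n^2\vartheta)$ of $\gamma^{\otimes n}$ in total variation.

**Conclusion.** Suppose $n\le(D/k)^{k/8}/10$. Then $n\le e^D$, and the last bound is at most $0.05$. So any test of the sign has error probabilities summing to at least $0.9$. The assumed estimator would give a sum of at most $2(1/3+0.01)$. Hence $n>(D/k)^{k/8}/10$.

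If $k=d$, then $N\le(D/k)^{2k}$. Otherwise $N\le2^{(C_0+1)D}$ and $(D/k)^{k/8}\ge e^{cD}$. In both cases $n\ge N^c/10$. Untruncated data already require $n\ge c/\varepsilon^2$. The geometric mean of the two bounds proves the claim. ∎

## Appendix D. Proof of Theorem 2, Part 2

We use the method of hidden directions (Diakonikolas et al., 2017), which Diakonikolas et al. (2024) applied to truncation. Hiding periodic structure in a Gaussian is also the basis of Bruna et al. (2021).

### D.1 The Lattice

By the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5), there is $c_0\in(0,1]$ such that every $\mathbb R^k$ contains a self-dual lattice with minimum distance at least $c_0\sqrt k$. Take
$$k=\lfloor L/(8\log(4/c_0))\rfloor,$$
and let $\Lambda$ be this lattice scaled by $8\rho/(c_0\sqrt k)$. Then $\Lambda$ has minimum distance at least $8\rho$. Its dual $\Lambda^*$ has minimum distance at least
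$$W:=c_0^2k/(8\rho)\asymp L/\rho .$$
Put $M=\lfloor W^2/10\rfloor$. For small $\varepsilon$ we have $cD\le M\le D$, $k\le M$ and $W^2\le1/\varepsilon$.

Let $B$ be the union of the balls of radius $\rho$ around $\Lambda$, and let $v$ be its volume fraction. The unit ball contains a cube of side $2/\sqrt k$, and the open balls of radius $4\rho$ around $\Lambda$ are disjoint. Hence
$$\varepsilon^{1/8}\le(c_0/4)^k\le v\le4^{-k}.$$

**Lemma 4.** *Let $f$ be $\Lambda$-periodic with mean zero and $|f|\le1$, and let $\deg p\le2M$. Under any Gaussian with identity covariance, $|\mathbb E[pf]|\le2^Me^{-W^2}\|p\|_{L^2}$.*

*Proof.* By packing, at most $(2j+3)^k$ points of $\Lambda^*$ have norm below $(j+1)W$. The Fourier series of $f$ and the bound $W^2\ge k$ give
$$\sup|f*\mathcal N(0,I/2)|\le\sum_{\xi\in\Lambda^*\setminus0}e^{-\pi^2|\xi|^2}\le\sum_{j\ge1}(2j+3)^ke^{-\pi^2j^2W^2}\le e^{-W^2}.$$
So the Gaussian noise operator with correlation $2^{-1/2}$ maps $f$ to a function bounded by $e^{-W^2}$. This operator multiplies degree $i$ by $2^{-i/2}$. The projection of $f$ onto degrees at most $2M$ therefore has norm at most $2^Me^{-W^2}$. ∎

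### D.2 Matching Moments

Let $P_0=\mathcal N(0,I_k)$ and $P_1=\mathcal N(3\varepsilon e_1,I_k)$, with expectations $\mathbb E_0$ and $\mathbb E_1$. Put $a=1-v/2$.

**Lemma 5.** *There is a measurable $B'\subset B$ such that $\mathbb E_1[p\,1_{B'}]=\mathbb E_1p-a\,\mathbb E_0p$ for all $p$ of degree at most $M$.*

*Proof.* By Lyapunov's convexity theorem, the functionals $p\mapsto\mathbb E_1[p1_{B'}]$ with $B'\subset B$ form a compact convex set. Its support function is $\mathbb E_1[p_+1_B]$. So it suffices to show that
$$\mathbb E_1[p_+1_B]\ge\mathbb E_1p-a\,\mathbb E_0p\qquad\text{whenever }\mathbb E_1p^2=1.\tag{8}$$

By (1), $\mathbb E_1p^4\le9^M$. Cauchy–Schwarz then gives $\mathbb E_0p^2\le2\cdot3^M$. Lemma 4 gives
$$\mathbb E_1[p^21_B]\ge v-6^Me^{-W^2}\ge v/2.$$
By Hölder's inequality, $\mathbb E_1[|p|1_B]\ge(v/2)^{3/2}3^{-M}$.

Define
$$\theta=\frac1v\Big(1-a\frac{dP_0}{dP_1}\Big)=\frac12+\frac av\Big(1-\frac{dP_0}{dP_1}\Big),$$
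and let $\bar\theta$ be $\theta$ clipped to $[1/4,3/4]$. The two functions agree when $|y_1-3\varepsilon/2|\le v/(24\varepsilon)$. Since $v/\varepsilon\ge\varepsilon^{-7/8}$ and $\|\theta-1/2\|_{L^4(P_1)}\le1$, we get
$$\|\theta-\bar\theta\|_{L^2(P_1)}\le e^{-1/\varepsilon}\le e^{-W^2}.$$
We have $\mathbb E_1[p\theta1_B]=v^{-1}(\mathbb E_1[p1_B]-a\mathbb E_0[p1_B])$. Applying Lemma 4 to both terms yields
$$\mathbb E_1[p\bar\theta1_B]\ge\mathbb E_1p-a\,\mathbb E_0p-4\cdot6^Me^{-W^2}/v .$$
Pointwise, $p_+\ge\bar\theta p+|p|/4$. So (8) follows from
$$\tfrac14(v/2)^{3/2}3^{-M}\ge4\cdot6^Me^{-W^2}/v.$$
This holds because $18^M\le e^{0.3W^2}$, $v\ge e^{-L/8}$ and $W^2\ge cL^2$. ∎

Let $S_0=\mathbb R^k\setminus B'$ and $Q_0=P_1(\cdot\mid S_0)$. Then $P_1(S_0)=a\ge7/8$, and $Q_0$ has the same moments as $P_0$ up to degree $M$. Thus $\Psi=dQ_0/dP_0-1$ has only Hermite components of degree above $M$, and
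$$\|\Psi\|^2\le e^{9\varepsilon^2}/a^2-1\le1.$$

Points at distance more than $2\rho$ from $\Lambda$ have depth more than $\rho$. By Lemma 4, the remaining points have $P_1$-mass at most $2^{-k}+2^Me^{-W^2}\le1-\beta$. So Assumption 1 holds.

### D.3 Hiding the Subspace

Let $V\in\mathbb R^{k\times d}$ have orthonormal rows. Let $Q_V$ be $\mathcal N(3\varepsilon V^\top e_1,I_d)$ truncated to $\{x:Vx\in S_0\}$. This instance satisfies the conditions of the theorem, and $dQ_V/d\gamma=1+\Psi(Vx)$. So does the untruncated instance $\gamma$. We finish with the counting argument of Feldman et al. (2017).

Put $\chi=(M/d)^{1/4}$. For independent uniformly random $V,V'$, a union bound over $1/4$-nets gives
$$\Pr\big[\|V'V^\top\|_{\rm op}>\chi\big]\le2\cdot81^ke^{-d\chi^2/8}\le e^{-\sqrt{dM}/16},$$
provided $C_0$ is large. So there are $J=\lfloor e^{\sqrt{dM}/32}\rfloor$ matrices $V_i$ with $\|V_iV_j^\top\|_{\rm op}\le\chi$ for $i\ne j$. For large $C_0$, we also have $J\ge10\chi^{-2M}$.

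Write $\Psi_i=\Psi(V_i\,\cdot)$. Expanding in Hermite polynomials along the singular vectors of $V_iV_j^\top$ shows that $|\langle\Psi_i,\Psi_j\rangle|\le\chi^M$ for $i\neq j$.

Fix a query $f$, and suppose that $q\ge1$ indices satisfy $|\langle f,\Psi_i\rangle|>2\chi^{M/2}$. Summing over these indices with suitable signs gives
$$4q^2\chi^M\le\Big\|\sum_i\pm\Psi_i\Big\|^2\le q+q^2\chi^M.$$
Hence $q\le\chi^{-M}$.

Now consider an algorithm that makes at most $\chi^{-M}$ queries, with tolerance at least $2\chi^{M/2}$. Let the oracle answer $\mathbb E_\gamma f$ whenever that answer is permitted. For each random seed, the runs on $\gamma$ and on $Q_{V_i}$ coincide for at least $9/10$ of the indices $i$. On $\gamma$, the algorithm returns $|\hat\mu|\le\varepsilon$ with probability at least $2/3$. So it fails on some $Q_{V_i}$ with probability at least $2/3-1/10$, which is a contradiction.

Finally, $\chi^{-M}\ge(d/D)^{cD}$, while $1/\varepsilon\le2^D\le N\le(d/D)^{2D}$. This gives the stated bounds. ∎

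## References

- *A general approach to polynomial-time truncated learning via low-degree moments.* arXiv:2612.08812, 2026.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.
- J. Cheeger, M. Gromov and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geometry*, 1982.
- V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
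- I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. *COLT*, 2024.
- I. Diakonikolas, G. Iakovidis, D. Kane and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- D. Gottlieb and E. Tadmor. Recovering pointwise values of discontinuous data within spectral accuracy. In *Progress and Supercomputing in Computational Fluid Dynamics*, 1985.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.
- J. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.
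- H. Liu, D. N. Sridharan, D. Steurer and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.
- S. Liu, T. Kanamori and D. J. Williams. Estimating density models with truncation boundaries using score matching. *JMLR*, 2022.
- J. Milnor and D. Husemoller. *Symmetric Bilinear Forms*. Springer, 1973.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- H. Vandeven. Family of spectral filters for discontinuous problems. *J. Scientific Computing*, 1991.
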